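# A Short Regret Proof for Federated Conversational Bandits, with Two Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated conversational bandits, $M$ clients learn a common preference vector from recommendations and from queries about key terms. The main theorem of Li, Liu and Lui [2024] states that their algorithm FedConPE has regret $\mathcal O\big(\sqrt{dMT\log(KM\log T/\delta)}\big)$ with probability at least $1-\delta$. In this paper, we prove this bound from two short lemmas, under the same assumptions and with the same probability. The proof requires two corrections to the server: it spreads the queries for each direction over several key terms, and it averages the estimates of different phases with fixed weights. We show that the theorem is false if either correction is omitted. In particular, it cannot be proved for the algorithm exactly as published. The corrections preserve the order of the communication cost and, up to rounding, the number of conversations.

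## 1 Introduction

A conversational recommender learns both from reactions to items and from answers about *key terms*, such as genres or topics [Zhang et al., 2020a]. Key terms are especially useful when several clients with different catalogues learn together. One client's items may reveal little about another's, but all clients can ask about the same key terms.

FedConPE [Li et al., 2024] builds on this observation. Each client finds the directions that its arms explore poorly, and the server supplies key terms for them. The regret analysis passes through six lemmas. Dai et al. [2025] use a condensed form of the same argument for the related algorithm MACO. This argument has two problems.

- Firstly, it treats a key term close to a direction as a weaker measurement of that direction. However, vectors close to the members of an orthonormal basis can all lie in one hyperplane.
- Secondly, it applies a fixed-design concentration bound to data pooled over all phases. However, the later designs depend on the earlier noise.

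Resolving these problems also shortens the analysis. The required eigenvalue bound becomes one application of Jensen's inequality. The estimation error becomes a single martingale sum, and one union bound finishes the argument. Earlier work and borrowed ideas are discussed in Appendix E.

Our contributions are as follows.

- We give a self-contained proof of the regret bound for the corrected algorithm, with explicit constants (Theorem 1). The whole proof is Appendix B.
- We prove that each correction is needed, even when the other is made (Theorem 2). These counterexamples are not used in the proof of Theorem 1.
- We verify that the communication and conversation guarantees carry over (Theorem 3).

## 2 Problem Formulation

### 2.1 Federated Conversational Bandits

We use the model of Li et al. [2024]. Write $[M]=\{1,\dots,M\}$ and $x_+=\max\{x,0\}$. The notation $A\succeq B$ means that $A-B$ is positive semidefinite. Logarithms are natural.

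Client $i\in[M]$ has a set $\mathcal A_i$ of $K$ arms spanning $\mathbb R^d$. There is also a known finite set $\mathcal K\subset\mathbb R^d$ of key terms. Pulling an arm $z$, or querying a key term $z$, returns $\langle z,\theta^*\rangle+\eta$, where $\theta^*$ is unknown and $\eta$ is noise.

In round $t\in[T]$, client $i$ pulls one arm $a_{i,t}$. Fix a best arm $a_i^*\in\mathcal A_i$ and put $\Delta_{i,a}=\langle a_i^*-a,\theta^*\rangle$. The regret is
$$R_M(T)=\sum_{i=1}^M\sum_{t=1}^T\Delta_{i,a_{i,t}}.$$

**Assumption 1.** Arms and key terms are unit vectors, and $\|\theta^*\|\le1$. Each noise variable satisfies $\mathbb E[e^{u\eta}\mid\text{past}]\le e^{u^2/2}$ for all $u\in\mathbb R$.

**Assumption 2.** There is a constant $C\in(0,1]$ such that $\max_{k\in\mathcal K}\langle k,v\rangle\ge C$ for every unit vector $v$.

Assumption 1 covers the independent 1-subgaussian noise of the original analysis. We do not need $C$ to be close to $1$.

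### 2.2 Communication Model

Clients are synchronized and exchange messages only with the server. The communication cost counts transmitted scalars. In each round, a client may make one query alongside its pull, and queries incur no regret.

Clients may need different numbers of rounds to complete a phase, so we make the waiting convention explicit. A phase ends when all prescribed pulls and queries are done. A client with no prescribed pull left plays any active arm and discards the reward.

## 3 Algorithms & Theoretical Analysis

### 3.1 Challenges

Lemma 7 of Li et al. [2024] uses the implication
$$\langle k,v\rangle\ge C\quad\Longrightarrow\quad kk^{\mathsf T}\succeq C^2vv^{\mathsf T}.$$
This fails unless $k=v$, as one sees by testing a vector orthogonal to $k$ but not to $v$. Their calculation omits the cross terms in the expansion of $kk^{\mathsf T}$.

Their Lemma 5 writes the estimation error as $\sum_n\langle x,G^{-1}z_n\rangle\eta_n$, where $G$ is the Gram matrix of all phases so far. It then treats the coefficients as constants. From the second phase on, $G$ depends on which arms survived, and hence on the noise in this sum.

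### 3.2 Intuition of Mixing Key Terms

Although a single key term may not point along $v$, an average of key terms does. Call a distribution $\mu_v$ on at most $d+1$ key terms a *mixture for $v$* if
$$\sum_k\mu_v(k)\,k=cv\quad\text{for some }c\ge C.\tag{1}$$
Assumption 2 guarantees that a mixture exists (Lemma 2), and linear programming finds one. If $v\in\mathcal K$, we take the point mass at $v$. A second moment dominates a squared mean, so a mixture supplies the information $C^2vv^{\mathsf T}$ that the nearest key term was meant to supply.

Each phase then has a deterministic lower bound on its information. We use these lower bounds to weight the phase estimates, so that the coefficient of every observation is known before its noise is drawn.

### 3.3 Corrected FedConPE Algorithms

Fix $T\ge3$, $\delta\in(0,1)$ and a constant $N>0$. The parameters are the published ones:
$$\Lambda=\log\frac{2KM\log T}{\delta},\qquad m_\ell=2d\,4^\ell\Lambda,\qquad s_\ell=\frac{3}{4(1-4^{-\ell})dN},\qquad r_\ell=2^{1-\ell}\sqrt{\frac NM}.$$

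#### Client-side Algorithm

The client is that of FedConPE. It starts with $\mathcal A_i^1=\mathcal A_i$ and does the following in phase $\ell=1,2,\dots$

1. Compute a G-optimal design $\pi$ on $\mathcal A_i^\ell$, within its span. This is a distribution minimizing $\max_a a^{\mathsf T}V^{-1}a$, where $V=\sum_a\pi(a)aa^{\mathsf T}$. Take one supported on at most $d(d+1)/2$ arms, which always exists [Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020, Theorem 21.1].
2. Diagonalize $V=\sum_{j=1}^d\lambda_jv_jv_j^{\mathsf T}$ and upload the pairs $(\lambda_j,v_j)$ with $\lambda_j<s_\ell$.
3. Pull each arm $a$ exactly $\lceil m_\ell\pi(a)\rceil$ times and make the queries requested by the server, in any order.
4. Upload $G_{i,\ell}=\sum zz^{\mathsf T}$ and $W_{i,\ell}=\sum yz$. The sums run over these pulls and queries $z$, with feedback $y$.
5. Download $\hat\theta_\ell$ and set
$$\mathcal A_i^{\ell+1}=\Big\{a\in\mathcal A_i^\ell:\ \max_{b\in\mathcal A_i^\ell}\langle b-a,\hat\theta_\ell\rangle\le r_\ell\Big\}.$$

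Ties in steps 1 and 2 are resolved by any fixed deterministic rule.

#### Server-side Algorithm

An uploaded pair $(\lambda,v)$ receives the published budget $n_v=m_\ell(s_\ell-\lambda)/C^2$. Put
$$G_p=\sum_iG_{i,p},\qquad W_p=\sum_iW_{i,p},\qquad g_p=Mm_ps_p,\qquad \Gamma_\ell=\sum_{p\le\ell}g_p.$$
The two corrections are the following.

| | Published server | Corrected server |
|---|---|---|
| Queries for $(\lambda,v)$ | the key term nearest to $v$, $\lceil n_v\rceil$ times | each key term $k$, $\lceil n_v\mu_v(k)\rceil$ times |
| Estimate $\hat\theta_\ell$ | $\big(\sum_{p\le\ell}G_p\big)^{-1}\sum_{p\le\ell}W_p$ | $\sum_{p\le\ell}\frac{g_p}{\Gamma_\ell}G_p^{-1}W_p$ |

Requests for the same key term from different pairs are added.

### 3.4 Theoretical Analysis

Let $D=d(d+1)$ and $\kappa=\max\{1,1/(NC^2)\}$. Theorems 1, 2 and 3 are proved in Appendices B, C and D.

**Theorem 1 (Regret upper bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the corrected algorithm satisfies*
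$$R_M(T)\le46\kappa\sqrt{NdMT\Lambda}+16\kappa dM\Lambda+D\big(2M+4\sqrt{NM}\big).\tag{2}$$
*In particular, for constant $N$ and $C$ and for $T\ge dM(\Lambda+d^2)$,*
$$R_M(T)=\mathcal O\left(\sqrt{dMT\log\frac{KM\log T}{\delta}}\right).$$

*Remark 1.* The condition on $T$ quantifies the conditions $T\gg M$ and $T\gg d$ in the original proof. A term of order $dM\Lambda$ is unavoidable in (2). If every arm set is the standard basis and $\theta^*=e_1$, the first phase alone costs at least $8(d-1)M\Lambda$.

*Remark 2.* The factor $\kappa$ only pays for rounds spent waiting for queries. The original proof charges no time for queries. Under that accounting, our proof gives (2) with $\kappa=1$ for every $C$.

**Theorem 2 (Necessity of the corrections).** *Fix $C,\delta\in(0,1)$ and $N>0$. Suppose that the server keeps (a) the published query rule, or (b) the published estimate, or both. Then there are instances satisfying Assumptions 1 and 2, with $M\to\infty$, $K=d=\mathcal O(M^{1/9})$ and $T=M^3$, on which*
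$$\Pr\Big[R_M(T)\ge\tfrac14T\sqrt{N/M}\Big]\ge\tfrac12-o(1).$$

*Remark 3.* This regret exceeds the right side of (2) by a factor of order $\sqrt{M/(d\Lambda)}\to\infty$. Thus Theorem 1 of Li et al. [2024] fails as printed for every fixed $\delta<1/2$. The proof also works for $T=M^k$ with any fixed integer $k\ge3$. The excluded value $C=1$ is impossible for finite $\mathcal K$ when $d\ge2$.

**Theorem 3 (Communication and conversations).** *The corrected algorithm transmits $\mathcal O(d^2M\log T)$ scalars. Consider a client whose matrix $V$ in phase $\ell$ has smallest eigenvalue $\beta$. If $\beta\ge s_\ell$, it makes no query. Otherwise, its number of queries divided by the full phase length is at most $d(s_\ell-\beta)/C^2+D/m_\ell$.*

*Remark 4.* The first term is exactly the published conversation bound. The second accounts for rounding, which the original calculation omits.

## 4 Conclusion

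We proved the regret bound claimed for FedConPE after making two corrections to its server, and we showed that neither can be dropped. With mixtures of key terms and fixed phase weights, the analysis reduces to Jensen's inequality, one martingale tail bound and a geometric sum.

## A Preliminaries

We use the following standard form of the Azuma–Hoeffding inequality.

**Lemma 1.** *Let $\eta_1,\dots,\eta_q$ be noise variables as in Assumption 1. Suppose that each $c_n$ is determined before $\eta_n$ is drawn, and that $\sum_nc_n^2\le\sigma^2$ always holds. Then for $r>0$,*
$$\Pr\Big[\Big|\sum_nc_n\eta_n\Big|>r\Big]\le2e^{-r^2/(2\sigma^2)}.$$

*Proof.* Conditioning on one observation at a time gives $\mathbb E\exp\big(u\sum_nc_n\eta_n-\frac{u^2}2\sum_nc_n^2\big)\le1$. Apply Markov's inequality with $u=\pm r/\sigma^2$. ∎

A bounded random number of terms is covered by padding with zero coefficients.

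## B Proof of Theorem 1 (Regret Upper Bound)

We let the algorithm run past round $T$, so that every $\hat\theta_\ell$ is defined. This does not affect $R_M(T)$.

**Lemma 2 (Information).** *Every unit vector has a mixture, and $G_\ell\succeq g_\ell I$ for every $\ell$.*

*Proof.* Let $v$ be a unit vector. If $Cv$ lay outside the convex hull of $\mathcal K$, a separating unit vector $u$ would satisfy $\max_k\langle k,u\rangle<\langle Cv,u\rangle\le C$. This contradicts Assumption 2. So $Cv$ is a convex combination of key terms, and $d+1$ of them suffice by Carathéodory's theorem.

By Jensen's inequality and (1), every $x\in\mathbb R^d$ satisfies $\sum_k\mu_v(k)\langle k,x\rangle^2\ge C^2\langle v,x\rangle^2$. Adding up the pulls and queries of client $i$ gives
$$x^{\mathsf T}G_{i,\ell}\,x\ \ge\ m_\ell\sum_{j=1}^d\big(\lambda_j+(s_\ell-\lambda_j)_+\big)\langle v_j,x\rangle^2\ \ge\ m_\ell s_\ell\|x\|^2 .$$
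Now sum over $i$. ∎

**Lemma 3 (Accuracy).** *For fixed $\ell$ and fixed $x$ with $\|x\|\le2$,*
$$\Pr\big[|\langle x,\hat\theta_\ell-\theta^*\rangle|>r_\ell\big]\le2e^{-\Lambda}.$$

*Proof.* Since $s_p$ decreases in $p$,
$$\Gamma_\ell\ge Ms_\ell\sum_{p\le\ell}m_p=\frac{2M4^\ell\Lambda}{N}=\frac{8\Lambda}{r_\ell^2}.$$
List the recorded observations of phases $1,\dots,\ell$ in time order. Then $\langle x,\hat\theta_\ell-\theta^*\rangle=\sum_nc_n\eta_n$, where a pull or query $z_n$ in phase $p$ has coefficient $c_n=(g_p/\Gamma_\ell)\,x^{\mathsf T}G_p^{-1}z_n$. The matrix $G_p$ is fixed at the start of phase $p$, so $c_n$ is determined before $\eta_n$. By Lemma 2,
$$\sum_nc_n^2=\sum_{p\le\ell}\frac{g_p^2}{\Gamma_\ell^2}\,x^{\mathsf T}G_p^{-1}x\le\frac4{\Gamma_\ell}\le\frac{r_\ell^2}{2\Lambda}.$$
Apply Lemma 1. ∎

*Proof of Theorem 1.* In phase $\ell$, a client is prescribed between $m_\ell$ and $m_\ell+D$ pulls. It is also prescribed at most $dm_\ell s_\ell/C^2+D$ queries. Since $ds_\ell\le1/N$, the phase lasts between $m_\ell$ and $\kappa m_\ell+D$ rounds.

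Let $L$ be the number of indices $\ell\ge1$ with $m_\ell\le T$. The first $T$ rounds lie in phases $1,\dots,L+1$. Also $L\le\log T$, because $m_\ell\ge4^\ell$.

Apply Lemma 3 to $x=a_i^*-a$ for all $i\in[M]$, $a\in\mathcal A_i$ and $\ell\le L$. Outside an event of probability $2KMLe^{-\Lambda}\le\delta$,
$$\big|\langle a_i^*-a,\hat\theta_\ell\rangle-\Delta_{i,a}\big|\le r_\ell\quad\text{for all these }i,a,\ell.$$
Then no arm's estimate exceeds that of $a_i^*$ by more than $r_\ell$, so $a_i^*$ stays active. Consequently, an arm $a$ that survives phase $\ell$ has $\langle a_i^*-a,\hat\theta_\ell\rangle\le r_\ell$, and hence $\Delta_{i,a}\le2r_\ell$. In phase 1, all gaps are at most $2$. Therefore
$$\begin{aligned}
R_M(T)&\le2M(\kappa m_1+D)+\sum_{\ell=1}^L2r_\ell M(\kappa m_{\ell+1}+D)\\
&\le16\kappa dM\Lambda+2MD+4D\sqrt{NM}+32\kappa d\Lambda\sqrt{NM}\sum_{\ell=1}^L2^\ell .
\end{aligned}$$
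By the definition of $L$, the last sum is at most $2\sqrt{T/(2d\Lambda)}$. Since $32\sqrt2<46$, this proves (2).

If $T\ge dM(\Lambda+d^2)$, the other terms of (2) are $\mathcal O(\sqrt{dMT\Lambda})$. Finally, $\Lambda\le2\log(KM\log T/\delta)$ when $K\ge2$, and the regret is zero when $K=1$. ∎

## C Proof of Theorem 2 (Necessity of the Corrections)

Both constructions use independent standard Gaussian noise. Put $r=r_1=\sqrt{N/M}$ and note that $\Lambda=\Theta(\log M)$. Implied constants may depend on $C$, $N$ and $\delta$.

Every arm set below is linearly independent. On such a set $a^{\mathsf T}V^{-1}a=1/\pi(a)$, so the G-optimal design is uniform.

In each construction, all suboptimal arms of client 1 have gap at least $r/2$. The first two phases take $\mathcal O(d\Lambda+d^2)=o(T)$ rounds. It therefore suffices to show that client 1 loses its best arm by the end of phase 2, with probability at least $1/2-o(1)$.

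### C.1 The Nearest Key Term

Suppose that the server uses the published query rule. The two estimates agree in phase 1, which is the only phase we examine.

**Key terms.** Fix a power of two $d\ge4$ with $1-2/(d-1)\ge C$. Put
$$u=\frac{e_2+\dots+e_d}{\sqrt{d-1}},\qquad\alpha=\arcsin\frac1{\sqrt{d-1}}.$$
Let $k_j$ be the normalized projection of $e_j$ onto $u^\perp$. Its angle with $e_j$ is at most $\alpha$.

Let $U$ be the set of unit vectors at angle greater than $\alpha$ from every $\pm e_j$. Let $\mathcal K$ consist of all $\pm k_j$, together with a finite subset of $U$ that comes within angle $\alpha$ of every point of $U$.

Every unit vector is within angle $2\alpha$ of $\mathcal K$, and $\cos2\alpha=1-2/(d-1)\ge C$. So Assumption 2 holds. By construction, any key term nearest to $\pm e_j$ is orthogonal to $u$.

**Arms.** Give client 1 an orthonormal basis containing $u$, and set $\theta^*=ru$.

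Let $\lambda_j=1/(jM)$ for $j\ge2$ and $\lambda_1=1-\sum_{j\ge2}\lambda_j$. Let $H$ be a $d\times d$ Hadamard matrix, so that $H_{hj}=\pm1$ and $H^{\mathsf T}H=dI$. Give every other client the unit vectors
$$a_h=\sum_{j=1}^dH_{hj}\sqrt{\lambda_j}\,e_j,\qquad h\in[d].$$
These clients have $V=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with distinct eigenvalues for large $M$. They upload only vectors $\pm e_j$, so all their queries are orthogonal to $u$.

**Elimination.** The pulls of each such client add at most $d\lceil8\Lambda\rceil/M$ to $u^{\mathsf T}G_1u$. Client 1 records $\mathcal O(\Lambda)$ observations. Hence $u^{\mathsf T}G_1u=\mathcal O(\Lambda)$.

Take another arm $b$ of client 1 and put $x=b-u$. Since $G_1$ is deterministic, $\langle x,\hat\theta_1\rangle$ is Gaussian with mean $-r$. By Cauchy–Schwarz, its variance is
$$x^{\mathsf T}G_1^{-1}x\ge\frac{\langle x,u\rangle^2}{u^{\mathsf T}G_1u}=\Omega(1/\Lambda).$$
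As $r\sqrt\Lambda\to0$, we get $\Pr[\langle x,\hat\theta_1\rangle>r]\to1/2$. On this event, the best arm $u$ is eliminated. ∎

### C.2 The Pooled Estimate

Suppose that the server uses the published estimate. We place many arms exactly at the elimination threshold, so that the second design depends strongly on the first phase's noise.

**The instance.** Let $n\to\infty$, $d=n+2$, $q=n^8$ and $M=nq+1$. Take an orthonormal basis $b,e_0,e_1,\dots,e_n$ and put
$$a_j=\sqrt{1-1/n}\;e_j+n^{-1/2}e_0,\qquad j\in[n].$$
Define $\theta^*$ by
$$\langle e_0,\theta^*\rangle=\tfrac52r,\qquad\langle b,\theta^*\rangle=2r,\qquad\langle a_j,\theta^*\rangle=r\quad(j\in[n]).$$
Then $\|\theta^*\|=\mathcal O(r\sqrt n)\to0$.

Client 1 receives an orthonormal basis containing $b$ and $e_0$. The other clients form $n$ groups of size $q$. Group $j$ receives an orthonormal basis containing $b$ and $a_j$. In every basis, choose the signs of the remaining vectors so that their mean rewards are nonpositive.

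Only finitely many eigenvectors can ever be uploaded, since there are finitely many possible active sets. Include them all in $\mathcal K$, along with a finite net ensuring Assumption 2. Both query rules then ask for the uploaded eigenvector itself.

**Phase 1.** Every client has $V=I/d$. Thus $G_1=gI$ for a deterministic $g=\Theta(M\Lambda)$, with $g\ge Mm_1s_1=8\Lambda/r^2$. The error $\xi=\hat\theta_1-\theta^*$ has law $\mathcal N(0,I/g)$.

Let $E$ be the event that $|\langle a,\xi\rangle|\le r/4$ for every arm $a$. There are $\mathcal O(n^2)$ distinct arms, and each violates this bound with probability at most $2e^{-\Lambda/4}\le2n^{-9/4}$. So $\Pr[E]\to1$.

On $E$, client 1 keeps exactly $\{b,e_0\}$. Group $j$ keeps $\{b,a_j\}$ if $j$ belongs to
$$J=\{j\in[n]:\langle a_j,\xi\rangle\ge\langle b,\xi\rangle\},$$
and keeps $\{b\}$ otherwise.

**The pooled matrix.** Work on $E$, with $n$ large enough that $s_2<1/2$. In phase 2, each client queries an orthonormal basis of the orthogonal complement of its active set. Each of these vectors is queried $\rho=\lceil m_2s_2/C^2\rceil=\Theta(\Lambda)$ times.

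Put $h=g+M\rho$ and $\gamma=\lceil m_2/2\rceil-\rho$. Both $h$ and $q\gamma$ are $\Theta(M\Lambda)$. The matrix $G=G_1+G_2$ has $b$ as an eigenvector, with eigenvalue at least $g$. On $b^\perp$ it equals
$$hI+q\gamma\sum_{j\in J}a_ja_j^{\mathsf T}+\gamma e_0e_0^{\mathsf T}.$$

Let $w=\sum_{j\in J}a_j$ and $\nu=1+(|J|-1)/n$. For $j\in J$ we have $\langle a_j,w\rangle=\nu$ and $\langle a_j,e_0\rangle=n^{-1/2}$. Multiplying out gives
$$G\big(e_0-c\,n^{-1/2}w\big)=h'e_0,\qquad c=\frac{q\gamma}{h+q\gamma\nu},\qquad h'=h+\gamma\Big(1-\frac{c|J|}{n}\Big).\tag{3}$$
Here $1/2\le\nu\le2$ and $0\le c|J|/n\le c\nu\le1$. Hence $cg/h'=\Theta(1)$, uniformly in $J$.

**Elimination.** We have $\hat\theta_2-\theta^*=G^{-1}(g\xi+\zeta)$, where $\zeta$ has law $\mathcal N(0,G_2)$ given phase 1. The conditional covariance of $G^{-1}\zeta$ is $G^{-1}G_2G^{-1}\preceq I/g$. Write $\mathcal O_P(1)$ for a term bounded in probability. By (3), on $E$,
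$$\sqrt g\,\langle e_0-b,\hat\theta_2-\theta^*\rangle=-\frac{cg}{h'}\sqrt n\,Y_n+\mathcal O_P(1),\qquad Y_n=\frac{\sqrt g}{n}\langle w,\xi\rangle.\tag{4}$$
The remainder collects the contributions of $\zeta$, $\langle b,\xi\rangle$ and $\langle e_0,\xi\rangle$.

We compute the limit of $Y_n$ without conditioning on $E$. Put $Z=\sqrt g\langle b,\xi\rangle$, $Z_0=\sqrt g\langle e_0,\xi\rangle$ and $X_j=\sqrt g\langle a_j,\xi\rangle$. Then
$$Y_n=\frac1n\sum_{j=1}^nX_j\mathbf 1\{X_j\ge Z\}.$$
The pair $(Z,Z_0)$ is standard Gaussian. Given $(Z,Z_0)=(z,z_0)$, the $X_j$ are independent with law $\mathcal N(z_0/\sqrt n,\,1-1/n)$. So the conditional variance of $Y_n$ tends to $0$. Its conditional mean tends to $\int_z^\infty t\varphi(t)\,dt=\varphi(z)$, where $\varphi$ is the standard normal density. Thus $Y_n$ converges in distribution to the strictly positive variable $\varphi(Z)$.

Since $r\sqrt g=\mathcal O(\sqrt{\log n})=o(\sqrt n)$, equation (4) gives $\langle e_0-b,\hat\theta_2-\theta^*\rangle<-r$ with probability tending to $1$. In that case $\langle b-e_0,\hat\theta_2\rangle>r/2=r_2$, and client 1 eliminates its best arm $e_0$. ∎

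## D Proof of Theorem 3 (Communication and Conversations)

In one phase, a client uploads at most $d$ eigenpairs, one matrix and one vector. It downloads an estimate and at most $D$ key-term indices with their counts. This is $\mathcal O(d^2)$ scalars, and there are at most $1+\log T$ phases. A client that does not store the key-term vectors can instead return its total feedback for each index. The server then completes $G_{i,\ell}$ and $W_{i,\ell}$, at the same order of cost.

If $\beta\ge s_\ell$, the client uploads no eigenpair and receives no request. Otherwise it makes at most $dm_\ell(s_\ell-\beta)/C^2+D$ queries, in a phase of length at least $m_\ell$. ∎

## E Related Work

**Conversational Bandits.** Zhang et al. [2020a] introduced the model, and Wang et al. [2023] explored key terms through a barycentric spanner. The closest work is Li et al. [2024]. The client algorithm, the parameters, the target bound and the idea of raising small eigenvalues through conversations are all theirs.

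Dai et al. [2025] observed that the G-optimal design can be replaced by the uniform one. Our proof likewise uses only the size of the design's support. The two designs coincide on the instances of Appendix C, so Theorem 2 with $N=1$ also applies to their Algorithms 1 and 2. Zou et al. [2026] use distributions over queries to obtain directional coverage in a single-client generalized linear model.

**Elimination and Experimental Design.** The last step of Appendix B is the standard phased elimination argument [Lattimore and Szepesvári, 2020, Chapter 22]. Controlling differences of arms directly is familiar from best-arm identification [Soare et al., 2014]. Writing a target direction as a convex combination of measurements is the idea behind Elfving's [1952] theorem, which Gaucher et al. [2022] also use in linear bandits. Our observation is that Assumption 2 provides such a combination at exactly the budget FedConPE already spends.

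**Adaptively Collected Data.** Estimating within batches and combining the results through a martingale is the idea of batched least squares [Zhang et al., 2020b]. It is known that adaptive designs can inflate the error in one direction by a factor of order $\sqrt d$; see Lattimore [2023] and Lin et al. [2023]. Appendix C.2 shows that FedConPE's own elimination rule produces this effect within two phases.
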